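# Grid Pinning in Composed Brownian RKHS Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

For a single Brownian profile, gradient descent in increment coordinates converges linearly at a rate independent of the grid resolution $G$. We ask whether this survives composition, even locally, and show that it does not. Consider regularized least squares with $n$ samples and $L\ge2$ composed profiles. Without a grid, the problem reduces to a strictly convex function of the hidden activations once their order is fixed. On the grid, a fixed neighborhood of every regular minimizer contains $\Theta(G^{n(L-1)})$ strict local minima. The leading constant is the volume of an explicit open set, the *pinned set*. Every point of this set traps increment descent, with a basin that does not shrink under refinement. With step $\eta$ and mesh size $h$, escape takes at least $c\eta^{-2}$ iterations, and it never occurs if $\eta\le ch$. At depth two, replacing the backpropagated slope by a centered difference of fixed width restores $G$-independent local linear convergence, up to an $O(h)$ error.

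## 1 Introduction

An algorithm formulated in the right function space often converges at a rate that does not depend on the discretization (Allgower et al., 1986). Mohammadigohari and Camps-Valls (2026) give an exact instance for piecewise-linear Brownian profiles. Gradient descent (GD) on the increments of a profile is descent in the Brownian metric, and its least-squares condition number is at most $1+A/\rho$ on every grid. A second line of work studies compositions of kernel or spline layers and characterizes their minimizers by representer theorems (Bohn et al., 2019; Unser, 2019).

Mohammadigohari and Camps-Valls extend the identity between increment descent and Brownian descent to composed profiles, but their conditioning bound concerns one layer. We ask whether the convergence rate extends too. The obstruction is that each step places a kink in a profile at the point where that profile is evaluated. These kinks accumulate and hold the hidden activations in place. On a grid, the same effect appears through the residual kernel, whose height is $O(h)$ but whose slope does not tend to zero.

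Several ingredients have precedents. The reduction to finitely many activations is a representer argument, as in Bohn et al. (2019). Pinning by small, steep oscillations is known for wiggly energies (Abeyaratne et al., 1996; Mielke, 2012), and grid-aligned extrema are a known artifact in image registration (Pluim et al., 2000). Milišić and Schmeiser (2020) analyze a scalar particle attracted to its own past by a discontinuous force. The closest optimization results are the descent principles of Davis et al. (2020) and Bolte and Pauwels (2021), and the stability of strict local minima under constant-step subgradient descent (Josz and Lai, 2023). They concern a fixed objective in fixed dimension. Our minima lie at spacing $h$, so applying them grid by grid gives neither a uniform basin nor an escape time when $\eta\gg h$.

Our contributions are:

1. an asymptotically exact count of the local minima created by the grid, at every depth;
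2. a trapping theorem for increment descent at every depth, with constants independent of $G$, based on a mesh-uniform descent inequality for backpropagation through kinks;
3. an example in which a zero initialization of the outer profile is trapped at an arbitrarily large multiple of the optimal value; and
4. a change to the backward pass that restores a mesh-independent local linear rate at depth two.

All proofs are in the appendix.

## 2 Notation and Preliminaries

Let $I=[-A,A]$ and $k(s,s')=(|s|+|s'|-|s-s'|)/2$. The RKHS of $k$ is $\mathcal H=\{f\in H^1(I):f(0)=0\}$, with $\|f\|^2=\int_I(f')^2$. For even $G$ and $h=2A/G$, the nodes $s_j$ are the multiples of $h$ in $I$. The subspace $\mathcal H_h$ consists of the functions that are affine between consecutive nodes.

We use the following facts from Mohammadigohari and Camps-Valls (2026, Theorem 1 and Corollaries 2–3). The orthogonal projection $\Pi_h$ onto $\mathcal H_h$ is nodal interpolation. With hat functions $\phi_j$, the kernel of $\mathcal H_h$ is
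$$k_h(\cdot,s)=\Pi_hk(\cdot,s)=\sum_j\phi_j(s)\,k(\cdot,s_j).\tag{1}$$
The residual $k-k_h$ takes values in $[0,h/4]$ and vanishes unless its arguments share a cell. Its diagonal on $[s_j,s_{j+1}]$ is
$$r_h(s)=(s-s_j)(s_{j+1}-s)/h.$$
We let $h=0$ stand for $\mathcal H$ itself, with $k_0=k$ and $\Pi_0$ the identity.

Functions on $I$ are extended continuously by constants, and kernels are extended in each argument. Let $\|f\|_*$ be the total variation of $f'$ on $\mathbb R$, that is, the mass of $|f''|$. It bounds the Lipschitz constant of $f$. For $s\in I$ we have $k(\cdot,s)''=\delta_0-\delta_s$. Together with the facts above, this gives
$$\|k_h(\cdot,s)\|_*\le2,\qquad \|k_h(\cdot,s)-k_h(\cdot,s')\|\le|s-s'|^{1/2},\qquad\|k_h(\cdot,s)-k(\cdot,s)\|\le\sqrt h.\tag{2}$$

A vector is *separated* if its entries are distinct, nonzero, and in $(-A,A)$. Fix separated inputs $x\in\mathbb R^n$, labels $y\in\mathbb R^n$, a penalty $\rho>0$, and a depth $L\ge2$. For $g=(g_1,\dots,g_L)$ put $z^0=x$, $z_i^\ell=g_\ell(z_i^{\ell-1})$, and
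$$\mathcal L(g)=\frac1{2n}|z^L-y|^2+\frac\rho2\|g\|^2 .$$
Here $\|g\|^2=\sum_\ell\|g_\ell\|^2$, and we also write $\|g\|_*=\sum_\ell\|g_\ell\|_*$.

**Definition 1 (Increment descent).** One step of size $\eta$ on $\mathcal H_h^L$ is
$$g_\ell^+=(1-\eta\rho)g_\ell+\eta\sum_{i=1}^na_i^\ell\,k_h(\cdot,z_i^{\ell-1}),\qquad a_i^L=\frac{y_i-z_i^L}{n},\quad a_i^\ell=a_i^{\ell+1}g_{\ell+1}'(z_i^\ell).\tag{3}$$
At a kink, the slope may be any number between the two one-sided derivatives.

For $h>0$, this is GD with backpropagation and learning rate $h\eta$ on the increments of all profiles (ibid., Proposition 3 and Corollary 5). At depth one, the Hessian in the Brownian metric has spectrum in $[\rho,\rho+A]$ (ibid., Proposition 4). There, (3) contracts by the factor $1-\eta\rho$ on every grid whenever $\eta\le1/(\rho+A)$.

## 3 Activation Coordinates

Let $Z=(z^1,\dots,z^{L-1})\in\mathbb R^N$, with $N=n(L-1)$, and index its entries by $b=(\ell,i)$. A *chamber* is a connected component of the set on which every $z^\ell$ is separated. It fixes the signs and the order within each hidden layer, and it is convex. Write $K(z)=(k(z_i,z_j))_{ij}$, and define $K_h(z)$ likewise.

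For $Z$ in a chamber, the models in $\mathcal H^L$ with hidden activations $Z$ form an affine space, the *fiber* of $Z$. On it, $\mathcal L$ is a $\rho$-strongly convex quadratic. Its minimizer $\Gamma(Z)$ and minimum $E(Z)$ are
$$\Gamma_\ell(Z)=\sum_i\alpha_i^\ell\,k(\cdot,z_i^{\ell-1}),\qquad E(Z)=\frac\rho2\Big(\sum_{\ell<L}z^\ell\cdot\alpha^\ell+y\cdot\alpha^L\Big),\tag{4}$$
where $\alpha^\ell=K(z^{\ell-1})^{-1}z^\ell$ for $\ell<L$ and $\alpha^L=(K(z^{L-1})+n\rho I_n)^{-1}y$. For $b=(\ell,i)$, let $\sigma_b^-$ and $\sigma_b^+$ be the left and right slopes of $\Gamma_{\ell+1}(Z)$ at $z_i^\ell$. Then $\sigma_b^--\sigma_b^+=\alpha_i^{\ell+1}$. Set
$$\mu_b=\frac\rho2\,(\alpha_i^{\ell+1})^2 .$$

**Proposition 1 (Reduced objective).** *On each chamber, $E$ is a rational function with positive definite Hessian, and*
$$\partial_bE\pm\mu_b=\rho\,(\alpha_i^\ell-\alpha_i^{\ell+1}\sigma_b^\pm).\tag{5}$$

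**Definition 2 (Pinned set).** The *pinned set* $\mathcal P$ consists of the points of all chambers at which $|\partial_bE|<\mu_b$ for every $b$. A *regular minimizer* is a critical point of $E$ in a chamber at which every $\mu_b$ is positive.

The pinned set is open, so it contains a neighborhood of every regular minimizer. Regularity says that each profile after the first has a kink at each of its inputs.

**Proposition 2 (Existence).** *For every $n$, every $L\ge2$, every $\rho>0$, and all $0<x_1<\dots<x_n<A$, there is a nonempty open set of labels for which a regular minimizer exists.*

## 4 Local Minima on the Grid

**Theorem 1 (Asymptotic count).** *Let $\mathcal C$ be a chamber that meets $\mathcal P$. Let $U\subset\mathcal C$ be a compact box on which every $\mu_b$ is positive.*

1. *On $\mathcal H^L$, the objective has at most one local minimizer with activations in $\mathcal C$.*
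2. *For small $h>0$, every local minimizer on $\mathcal H_h^L$ with activations in $U$ has all its hidden activations at nodes.*
3. *As $h\to0$, the number of these local minimizers and the number of strict ones are both*
$$\big(\operatorname{vol}(\mathcal P\cap U)+o(1)\big)\,h^{-n(L-1)}.$$
4. *Every $Z^\circ\in\mathcal P$ is the limit, as $h\to0$, of activations of strict local minimizers on $\mathcal H_h^L$ whose values tend to $E(Z^\circ)$.*

Refinement therefore multiplies the spurious minima without making their excess loss vanish.

## 5 Increment Descent in Depth

### 5.1 Trapping

The minima of Theorem 1 become dense as $h\to0$, so one might expect descent to pass over them. The next result limits this for all small meshes and steps, including $h=0$.

**Theorem 2 (Mesh-uniform trapping).** *For every $Z^\circ\in\mathcal P$ and $r>0$ there is $c>0$ with the following property. Suppose that $0\le h\le c$, $0<\eta\le c$, and $g^{(0)}\in\mathcal H_h^L$ satisfies*
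$$\|g^{(0)}-\Pi_h\Gamma(Z^\circ)\|_*\le c .$$
*Then the iterates of (3) satisfy*
$$\|g^{(t)}-\Gamma(Z^\circ)\|\le r,\qquad|\mathcal L(g^{(t)})-E(Z^\circ)|\le r$$
*for all $t\le c\eta^{-2}$. If $\eta\le ch$, these bounds hold for all $t\ge0$.*

**Corollary 1 (No local linear rate).** *Let $Z^*$ be a regular minimizer, and let $Z^\circ\ne Z^*$ be a pinned point of its chamber. For $c$ small enough, and over the same ranges of $t$,*
$$\mathcal L(g^{(t)})-\inf_{\mathcal H_h^L}\mathcal L\ \ge\ \tfrac12\big(E(Z^\circ)-E(Z^*)\big)>0 .$$

Here $\Gamma(Z^\circ)$ can be arbitrarily close to $\Gamma(Z^*)$ in $\mathcal H^L$. Hence no neighborhood of $\Gamma(Z^*)$ admits an excess-loss bound $C(1-c'\eta)^t+o(1)$ with fixed $C,c'>0$ and a remainder that vanishes as $\eta,h\to0$.

Trapping does not require an initialization that already contains kinks.

**Proposition 3 (Zero initialization).** *Let $L=2$, $n=1$, $x=y=1$, $A=2$, and $0<\rho\le1/8$. Assume $h=0$ or $4\mid G$. Start from $g_2=0$ and any $g_1\in\mathcal H_h$ with $|g_1(1)|\le\rho/4$. There is $c=c(\rho)>0$ such that, for $\eta,h\le c$, we have $\mathcal L(g^{(t)})\ge1/4$ for all $t\le c\eta^{-2}$, and for all $t$ if $\eta\le ch$. In contrast, $\inf_{\mathcal H_h^2}\mathcal L\le\rho$.*

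### 5.2 Restoring the Rate

By (5), the gradient of $E$ involves the mean of the two slopes at a kink. This suggests replacing the slope in (3) by
$$D_\lambda f(s)=\frac{f(s+\lambda)-f(s-\lambda)}{2\lambda}.$$
Wide finite differences are also used in training grid encodings (Li et al., 2023). In the present model, a fixed width introduces no bias beyond the discretization error.

**Theorem 3 (Mesh-independent convergence).** *Let $L=2$, and let $z^*$ be a regular minimizer. For every sufficiently small $\lambda>0$ there are $c,C>0$ with the following property. Run (3) from $\Pi_h\Gamma(z^\circ)$ with $g_2'$ replaced by $D_\lambda g_2$. If $h$, $\eta$, and $|z^\circ-z^*|$ are at most $c$, the hidden activations $z^{(t)}$ satisfy*
$$|z^{(t)}-z^*|+|\mathcal L(g^{(t)})-E(z^*)|\le C\big((1-c\eta)^t|z^\circ-z^*|+h\big)\qquad(t\ge0).$$

With a $G$-independent step, accuracy $O(h)$ takes $O(\log G)$ iterations. For $z^\circ$ near $z^*$, these are initializations at which Theorem 2 traps the unmodified method.

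## 6 Conclusion

Increment coordinates implement Brownian descent at every depth, but the one-layer convergence guarantee does not extend to compositions. One explicit set governs the failure. Its volume counts the local minima created by the grid, and each of its points traps descent uniformly in the mesh. At depth two, a centered difference in the backward pass restores a local linear rate with the same model class and objective.

**Limitations.** We treat scalar chains, full batches, and separated activations. Constants depend on the data, the depth, and $\rho$, and the constant in Theorem 2 comes from a compactness argument. We do not prove that the escape time $\eta^{-2}$ is attained, and we do not cover large steps. Theorem 3 is local and restricted to depth two.

## References

- R. Abeyaratne, C. Chu, and R. D. James. Kinetics of materials with wiggly energies. *Philosophical Magazine A*, 73, 1996.
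- E. L. Allgower, K. Böhmer, F. A. Potra, and W. C. Rheinboldt. A mesh-independence principle for operator equations and their discretizations. *SIAM Journal on Numerical Analysis*, 23, 1986.
- B. Bohn, C. Rieger, and M. Griebel. A representer theorem for deep kernel learning. *JMLR*, 20, 2019.
- J. Bolte and E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Mathematical Programming*, 188, 2021.
- D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee. Stochastic subgradient method converges on tame functions. *Foundations of Computational Mathematics*, 20, 2020.
- C. Josz and L. Lai. Lyapunov stability of the subgradient method with constant step size. *Mathematical Programming*, 202, 2023.
- Z. Li et al. Neuralangelo: High-fidelity neural surface reconstruction. *CVPR*, 2023.
- A. Mielke. Emergence of rate-independent dissipation from viscous systems with wiggly energies. *Continuum Mechanics and Thermodynamics*, 24, 2012.
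- V. Milišić and C. Schmeiser. Asymptotic limits for a non-linear integro-differential equation modelling leukocytes' rolling on arterial walls. arXiv:2011.06965, 2020.
- M. Mohammadigohari and G. Camps-Valls. Optimization geometry of equivalent Brownian RKHS representations. arXiv:2609.21693, 2026.
- J. P. W. Pluim, J. B. A. Maintz, and M. A. Viergever. Interpolation artefacts in mutual information-based image registration. *Computer Vision and Image Understanding*, 77, 2000.
- M. Unser. A representer theorem for deep neural networks. *JMLR*, 20, 2019.

## Appendix A: Additional Notation

In proofs, $c$ and $C$ are positive constants that may change between lines. They may depend on $x,y,A,\rho,L$ and on the reference point $Z^\circ$ or $z^*$. They never depend on $h$, $\eta$, or the iteration. Further dependence is shown by a subscript. The entrywise product is $\odot$.

A *block* consists of $\Lambda$ consecutive steps of (3). If it starts at $g^{(t)}$, its duration and mean speed are
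$$T=\Lambda\eta,\qquad m=\|g^{(t+\Lambda)}-g^{(t)}\|/T .$$

Given $Z^\circ\in\mathcal P$, a *window* of radius $w$ is a family $Q$ of closed intervals with $Z_b^\circ\in Q_b\subset[Z_b^\circ-w,Z_b^\circ+w]$. Their endpoints must be nodes when $h>0$. The *leakage* of $g$ is the mass of its kinks outside the window and the anchor:
$$\operatorname{leak}_Q(g)=\sum_{\ell=1}^{L-1}|g_{\ell+1}''|\Big(\mathbb R\setminus\big(\{0\}\cup\textstyle\bigcup_iQ_{(\ell,i)}\big)\Big).$$
This is a seminorm in $g$, and it does not increase when $Q$ is enlarged.

## Appendix B: Proofs

The three auxiliary lemmas are stated and proved in Appendix C.

### B.1 Proof of Proposition 1

Within a chamber the entries of $K$ are linear, so $E$ is rational. For separated $z$, the minimum-norm interpolant of values $v$ is piecewise linear. Hence
$$v^\top K(z)^{-1}v=\sum\frac{(\Delta v)^2}{\Delta z},$$
where the differences run over consecutive points of $\{0,z_1,\dots,z_n\}$, with value zero at the anchor. For a fixed order, this is jointly convex in $(z,v)$. The last term of $E$ is the minimum over $v$ of $|v-y|^2/(2n)+(\rho/2)v^\top K(z^{L-1})^{-1}v$, so it is convex too.

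Given a direction $V\ne0$, let $\ell$ be the first layer with $V^\ell\neq0$. The $\ell$th term of $E$ has second derivative $\rho(V^\ell)^\top K(z^{\ell-1})^{-1}V^\ell>0$ along $V$. The Hessian is therefore positive definite.

Finally,
$$\partial_bE\overset{(a)}=\rho\alpha_i^\ell-\frac\rho2(\alpha^{\ell+1})^\top\frac{\partial K(z^\ell)}{\partial z_i^\ell}\alpha^{\ell+1}\overset{(b)}=\rho\alpha_i^\ell-\rho\alpha_i^{\ell+1}\frac{\sigma_b^-+\sigma_b^+}2 .$$
Step (a) differentiates the inverse matrix in (4). Step (b) uses that the derivative of $K_{ii}=|z_i^\ell|$ is the sum of the one-sided slopes of $k(\cdot,z_i^\ell)$ at $z_i^\ell$. Combining this with $\sigma_b^--\sigma_b^+=\alpha_i^{\ell+1}$ gives (5). ∎

### B.2 Proof of Proposition 2

Choose $q_1^1>\dots>q_n^1>0$, and set $q_i^{\ell+1}=(2q_i^\ell)^{1/2}$ and $q_{n+1}^\ell=0$. Take $q_1^1$ so small that $q_i^\ell\le1$ for all $\ell\le L$. With $z_0^\ell=0$, define
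$$z_i^\ell-z_{i-1}^\ell=q_i^\ell(z_i^{\ell-1}-z_{i-1}^{\ell-1}),\qquad\alpha_i^\ell=q_i^\ell-q_{i+1}^\ell>0,\qquad y=z^L+n\rho\alpha^L.$$
Every $z^\ell$ is separated, and these $\alpha^\ell$ are the coefficients in (4). Proposition 1 gives
$$\partial_bE/\rho=q_i^\ell-q_{i+1}^\ell-\tfrac12\big((q_i^{\ell+1})^2-(q_{i+1}^{\ell+1})^2\big)=0 .$$
This is a regular minimizer. Its Hessian is invertible, so by the implicit function theorem it persists for nearby labels. ∎

### B.3 Proof of Theorem 1

On a neighborhood of $U$ and for small $h$, distinct entries of each $z^\ell$ lie in different cells. Thus
$$K_h(z^\ell)=K(z^\ell)-\operatorname{diag}\big(r_h(z_i^\ell)\big),\qquad0\le\ell<L,$$
and these matrices are invertible. Define $\Gamma_h$ and $E_h$ by (4) with $k_h$ in place of $k$.

A local minimizer of $\mathcal L$ minimizes over its fiber, so it equals $\Gamma_h(Z)$. The maps $\Gamma_h$ and $g\mapsto Z(g)$ are continuous. Moreover, $\mathcal L(g)\ge E_h(Z(g))$, with equality only when $g=\Gamma_h(Z(g))$. It follows that $\Gamma_h$ identifies the local minimizers of $E_h$ with those of $\mathcal L$, and preserves strictness. For $h=0$ this argument applies on all of $\mathcal C$, so Proposition 1 proves item 1.

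Let $F(Z,u)$ be the expression for $E$ with each $K(z^\ell)$, $0\le\ell<L$, replaced by $K(z^\ell)-\operatorname{diag}(u^\ell)$. It is smooth near $U\times\{0\}$, and $\partial F/\partial u_b=\mu_b$ at $u=0$. We obtain $E_h$ by substituting $u_i^\ell=r_h(z_i^\ell)$.

Inside a cell, $|r_h'|\le1$ and $r_h''=-2/h$. If $Z_b$ is not a node, then for small $h$
$$\partial_b^2E_h(Z)=-2\mu_b(Z)/h+O(1)<0,$$
uniformly on $U$. This proves item 2.

At a node $s$ we have $r_h(s+v)=|v|-v^2/h$ for $|v|\le h$. Hence, for $Z\in U\cap(h\mathbb Z)^N$ and $V\to0$,
$$E_h(Z+V)-E_h(Z)=\sum_b\big(\partial_bE(Z)V_b+\mu_b(Z)|V_b|\big)+O(h)|V|+o(|V|).$$
Put $\psi=\max_b(|\partial_bE|-\mu_b)$. A lattice point is a strict local minimizer if $\psi<-Ch$, and is not a local minimizer if $\psi>Ch$.

The rational functions $\partial_bE\pm\mu_b$ are not identically zero, because $\mathcal C$ meets $\mathcal P$. So $\{\psi=0\}$ is a null set. Attach a cube of side $h$ to each counted lattice point. For either count, the indicator of their union converges almost everywhere to that of $\mathcal P\cap U$. Bounded convergence proves item 3.

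For item 4, apply the same criterion in a small box around $Z^\circ$ to the nearest lattice point, and use $E_h=E+O(h)$. ∎

### B.4 Proof of Theorem 2

Write $g^\circ=\Gamma(Z^\circ)$, and take $B$ and $\delta$ from Lemma C3. Let $\varepsilon>0$ be small compared with $\delta$, and take $\Lambda,\eta_0$ from Lemma C2. Assume
$$h\le\varepsilon,\qquad\eta\le\eta_0,\qquad T=\Lambda\eta\le\varepsilon,\qquad\|g^{(0)}-\Pi_hg^\circ\|_*\le\varepsilon.$$
The generic constants below do not depend on $\varepsilon$ or $\Lambda$. Block $j$ starts at $g^{(j\Lambda)}$. Let $m_j$ be its mean speed, and let $e_j=\mathcal L(g^{(j\Lambda)})-E(Z^\circ)$.

**Windows.** Let $Q^0$ be the smallest window. Its radius is at most $h$. We assign a window $Q^j$ to block $j$ as follows.

- *Case 1: $T\le\varepsilon h$.* Keep $Q^j=Q^0$ for all $j$.
- *Case 2: $T>\varepsilon h$.* Group the blocks into epochs of $\lceil\varepsilon/T\rceil$ blocks, so each epoch lasts between $\varepsilon$ and $2\varepsilon$. After each epoch, extend every interval by $2BT$ on both sides, and round outward to nodes if $h>0$.

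In Case 2 the radius of $Q^j$ is at most
$$h+(2BT+h)\frac{jT}\varepsilon\le\varepsilon+\frac{(2B+1/\varepsilon)\Lambda}{\varepsilon}\,\eta^2\,j\Lambda .$$
Thus the radius is at most $2\varepsilon$ for all $j$ in Case 1, and for $j\Lambda\le c_\varepsilon\eta^{-2}$ in Case 2. Over this range we prove by induction that
$$\|g^{(j\Lambda)}-g^\circ\|\le\delta,\qquad\operatorname{leak}_{Q^j}(g^{(j\Lambda)})\le\delta.\tag{6}$$

By (1), $\Pi_hg^\circ$ has no leakage from $Q^0$. By (2), $\|g^{(0)}-g^\circ\|\le C\sqrt\varepsilon$. So (6) holds for $j=0$. The profiles of $g^{(0)}$ and $g^\circ$ differ uniformly by at most $C\varepsilon$, and $\|g^{(0)}\|\le\|g^\circ\|+C\varepsilon$. Hence $e_0\le C\varepsilon$. Now assume (6) for $j\le J$.

**The objective stays near $E(Z^\circ)$.** Lemma C1 bounds $e_j$ above by a constant. Parts (ii) and (iii) of Lemma C3 therefore give $m_j^2\ge ce_j-C\varepsilon$ for both far and near blocks. By Lemma C2,
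$$e_{j+1}\le(1-cT)e_j+CT\varepsilon ,$$
so $e_j\le C\varepsilon$ for $j\le J+1$. Part (i) of Lemma C3 bounds $e_j$ below and controls the distance to $g^\circ$ for $j\le J$. During a block, the model and the objective change by at most $CT$. Consequently,
$$|\mathcal L(g^{(t)})-E(Z^\circ)|\le C\varepsilon,\qquad\|g^{(t)}-g^\circ\|\le C\sqrt\varepsilon\qquad\text{for }t\le(J+1)\Lambda .\tag{7}$$
Only (6) was assumed, so these constants do not depend on $J$.

**Far blocks are rare.** Let $f_j=1$ if block $j$ is far from $Q^j$, and $f_j=0$ otherwise. Lemmas C2 and C3(ii) give
$$cTf_j\le e_j-e_{j+1}+T\varepsilon .$$
Put $\omega=(1-\eta\rho)^\Lambda\le e^{-\rho T}$. Summation by parts and (7) yield
$$\sum_{j\le J}\omega^{J-j}\,Tf_j\le C\Big(\max_{j\le J+1}|e_j|+\frac{T\varepsilon}{1-\omega}\Big)\le C\varepsilon.\tag{8}$$

**The leakage stays small.** Unrolling (3) writes $g^{((J+1)\Lambda)}$ as $\omega^{J+1}g^{(0)}$ plus kernel sections centered at past activations. The sections from block $j$ have coefficients of total absolute value at most $CT\omega^{J-j}$.

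The initial model contributes at most $\varepsilon$ to the leakage from $Q^{J+1}$. By (2) and (8), far blocks contribute at most $C\varepsilon$. In a near block $j$, every hidden activation stays within $2BT$ of its interval in $Q^j$.

- In Case 1, (1) shows that a section centered at such a point has leakage at most $2BT/h\le2B\varepsilon$. The coefficients have bounded total absolute value, so near blocks contribute at most $C\varepsilon$.
- In Case 2, sections from near blocks of completed epochs are centered in $Q^{J+1}$ and have no leakage. The unfinished epoch lasts at most $2\varepsilon$, so it contributes at most $C\varepsilon$.

The total leakage is at most $C\varepsilon$. For small $\varepsilon$, this and (7) give (6) at $J+1$.

Finally, fix $\varepsilon$ so small that both bounds in (7) are also at most $r$. Choose the constant in the theorem below $\eta_0$, $\varepsilon/\Lambda$, and $c_\varepsilon$. The condition $\eta\le ch$ then puts us in Case 1. ∎

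### B.5 Proof of Corollary 1

Strict convexity gives $\Delta=E(Z^\circ)-E(Z^*)>0$. Projection does not increase the norm of $\Gamma(Z^*)$, and it changes each profile uniformly by $O(h)$. Hence $\inf_{\mathcal H_h^L}\mathcal L\le E(Z^*)+Ch$. Apply Theorem 2 with $r=\Delta/4$, and require $Ch\le\Delta/4$. ∎

### B.6 Proof of Proposition 3

The model $g_1=g_2=k(\cdot,1)$ has objective $\rho$. Write $z=g_1(1)$. If $|z|\le\rho$, minimizing over $g_2\in\mathcal H$ gives $\mathcal L\ge\rho/(2(|z|+\rho))\ge1/4$. It therefore suffices to keep $|z|\le\rho$.

Since $k_h(1,1)=1$, the update is $z^+=(1-\eta\rho)z+\eta a\,g_2'(z)$, where $a=1-g_2(z)$. The first part of the proof of Lemma C1 gives $|a|\le B=B(\rho)$. Kernel sections are 1-Lipschitz, so $|g_2'|\le B/\rho$. Put $D=B^2/\rho$ and $\sigma=\rho^2/(4B)$. Then $|z^+|\le|z|+D\eta$ always, and
$$|z^+|\le|z|\quad\text{if }|z|\ge\rho/4\text{ and }|g_2'(z)|\le\sigma.\tag{9}$$

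Suppose first that $\eta\le c_1h$ for a small $c_1=c_1(\rho)$. Choose a node $s\in[\rho/4,\rho/2]$. If all activations so far satisfy $|z|\le s+D\eta$, then (1) gives $|g_2'|\le(B/\rho)D\eta/h\le\sigma$ outside $[-s,s]$. By (9) and induction, $|z|\le s+D\eta\le\rho$ for all time.

In general, let $M\ge\rho/4$ bound $|z|$ up to some step. The sections added so far are constant on each side outside $[-M-h,M+h]$. During the next $\lceil\sigma/(B\eta)\rceil$ steps, every slope used outside this interval is therefore at most $\sigma$ in absolute value. By (9), these steps keep $|z|\le M+h+D\eta$. Iterating gives
$$|z^{(t)}|\le\rho/4+(h+D\eta)(1+B\eta t/\sigma).$$
If $h<\eta/c_1$, this is at most $\rho$ for $t\le c\eta^{-2}$. ∎

### B.7 Proof of Theorem 3

Write $\alpha(z)$ for the outer coefficients in (4) and $a$ for the outer multipliers in (3). Put $\alpha^*=\alpha(z^*)$ and $\mu^*=\mu(z^*)$. The outer profile has the form
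$$g_2=\sum_i\int k_h(\cdot,s)\,d\pi_i(s),\qquad\pi_i^+=(1-\eta\rho)\pi_i+\eta a_i\delta_{z_i},$$
starting from $\pi_i=\alpha_i(z^\circ)\delta_{z_i^\circ}$. As in Lemma C1, $a$ and the masses of $|\pi_i|$ are bounded. Define
$$\beta_i=\int d\pi_i,\qquad\xi_i=\frac1{\beta_i}\int s\,d\pi_i,\qquad\nu_i=\int|s-\xi_i|\,d|\pi_i|,\qquad d=z-\xi,\qquad e=\beta-\alpha(\xi).$$
Let $X$ be the Euclidean norm of $(z-z^*,d,e,\nu)$. Initially $X\le C(|z^\circ-z^*|+h)$.

Take $\lambda$ smaller than a quarter of the least distance among the points $0,\pm A,z_1^*,\dots,z_n^*$. Let $\delta\le\lambda/4$ be small, and let $h,\eta,|z^\circ-z^*|\le\delta$. Assume inductively that $X\le\delta$ up to the current step. Since $\alpha_i^*\ne0$, the numbers $\beta_i$ and $\beta_i^+$ are bounded away from zero. Constants without a subscript are independent of $\lambda$.

**The outer profile.** The kernel $k$ is Lipschitz and $|k-k_h|\le h/4$, so $g_2(z)=K(\xi)\beta+O(|d|+|\nu|+h)$. Therefore
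$$a-\rho\beta=-\big(K(\xi)/n+\rho I_n\big)e+O(|d|+|\nu|+h).$$
We also have the exact identities $\beta^+-\beta=\eta(a-\rho\beta)$ and $\xi_i^+-\xi_i=\eta a_id_i/\beta_i^+$. They give
$$\begin{aligned}\xi_i^+-\xi_i&=\eta\rho\,(1+O(\delta))\,d_i,\\ e^+-e&=-\eta\big(K(\xi)/n+\rho I_n\big)e+\eta\,O(|d|+|\nu|+h),\\ \nu_i^+&\le(1-\eta\rho)\nu_i+C\eta|d_i|.\end{aligned}\tag{10}$$

**The activations.** Each $\pi_j$ is supported within $\delta$ of $z_j^*$. The points $z_i\pm\lambda$ are more than $h$ from all these supports, so $k_h=k$ in the centered difference. For $s$ in the support of $\pi_i$,
$$D_\lambda k(\cdot,s)(z_i)=\frac{\operatorname{sign}z_i^*}2-\frac{z_i-s}{2\lambda}.$$
For $s$ in the support of $\pi_j$ with $j\ne i$, the centered difference equals $\partial_1k(z_i^*,z_j^*)$. Let $S$ have these off-diagonal entries and diagonal entries $\operatorname{sign}(z_i^*)/2$. Then
$$D_\lambda g_2(z)=S\beta-\frac{\beta\odot d}{2\lambda},\qquad\nabla E(z)=\rho K(x)^{-1}z-\rho\,\alpha(z)\odot S\alpha(z),$$
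where the second identity is Proposition 1.

Put $R=|d|+|e|+|\nu|+h$ and $f=\nabla E(z)+\mu^*\odot d/\lambda$. We have $\beta=\alpha(z)+O(R)$, $a=\rho\alpha(z)+O(R)$, and $a\odot\beta/2=\mu^*+O(\delta)$. Since $\delta\le\lambda$,
$$\frac{z^+-z}\eta=K_h(x)\big(a\odot D_\lambda g_2(z)\big)-\rho z=-K(x)f+O(R).\tag{11}$$

**A Lyapunov function.** For $M\ge1$, set
$$W=E(z)-E(z^*)+\frac1{2\lambda}\sum_i\mu_i^*d_i^2+M|e|^2+M^2|\nu|^2 .$$
To first order, the change in $z$ contributes $f\cdot(z^+-z)$. Equations (10) and (11), positive definiteness of $K(x)$, and Young's inequality give
$$\begin{aligned}\frac{W^+-W}\eta\le{}&-c|f|^2-\frac c\lambda|d|^2-M\rho|e|^2-M^2\rho|\nu|^2\\&+CR^2+CM(|d|^2+|\nu|^2+h^2)+CM^2|d|^2+C_{\lambda,M}\,\eta\,(X^2+h^2).\end{aligned}$$
Choose $M$ large enough to absorb the terms in $|e|^2$ and $|\nu|^2$ that carry no factor $\eta$. Every sufficiently small $\lambda$ then absorbs those in $|d|^2$.

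Local strong convexity gives $|z-z^*|\le C(|f|+|d|/\lambda)$ and $c_\lambda X^2\le W\le C_\lambda X^2$. For small $\eta$ we obtain
$$W^+\le(1-c_\lambda\eta)W+C_\lambda\eta h^2 .$$
Thus $X^{(t)}\le C_\lambda((1-c_\lambda\eta)^{t/2}|z^\circ-z^*|+h)$. This closes the induction when $|z^\circ-z^*|$ and $h$ are small.

It remains to bound the objective. We have $g_2(z)=K(z^*)\alpha^*+O(X+h)$ and
$$\|g_2\|^2=\sum_{i,j}\iint k_h\,d\pi_i\,d\pi_j=(\alpha^*)^\top K(z^*)\alpha^*+O(X+h).$$
The inner profile stays in the span of the sections $k_h(\cdot,x_i)$, so $\|g_1\|^2=z^\top K_h(x)^{-1}z$. Hence $\mathcal L(g)=E(z^*)+O(X+h)$. ∎

## Appendix C: Internal Lemmas

**Lemma C1 (Uniform bounds).** *For every $B_0$ there is $B$, independent of $h$ and $\eta$, with the following property. If $\|g^{(0)}\|_*\le B_0$ and $\eta\le1/(\rho+A)$, then at every step of (3),*
$$\|g\|_*\le B,\qquad|a_i^\ell|\le B,\qquad\|g^+-g\|_*\le B\eta,\qquad|(z_i^\ell)^+-z_i^\ell|\le B\eta .$$

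*Proof.* With $\kappa_i=k_h(\cdot,z_i^{L-1})$, the last layer obeys
$$g_L^+=(\mathrm{Id}-\eta H)g_L+\frac\eta n\sum_iy_i\kappa_i,\qquad H=\rho\,\mathrm{Id}+\frac1n\sum_i\kappa_i\otimes\kappa_i.$$
Since $\|\kappa_i\|^2\le A$, the spectrum of $H$ lies in $[\rho,\rho+A]$. Thus $\|g_L^+\|\le(1-\eta\rho)\|g_L\|+\eta\sqrt A\max_i|y_i|$. This bounds $\|g_L\|$, and hence $a^L$, for all time.

By (2), $\|g_\ell^+\|_*\le(1-\eta\rho)\|g_\ell\|_*+2\eta\sum_i|a_i^\ell|$. A bound on $a^\ell$ therefore bounds $\|g_\ell\|_*$, which in turn bounds $a^{\ell-1}$. Downward induction gives the first three estimates. The fourth follows by upward induction from the Lipschitz bounds. ∎

The next lemma adapts the chain-rule argument of Davis et al. (2020) and Bolte and Pauwels (2021). We apply it to a rescaled limit of runs on varying grids, which makes the block length independent of the mesh.

**Lemma C2 (Mesh-uniform descent).** *For all $B_0$ and $\varepsilon>0$ there are $\Lambda\in\mathbb N$ and $\eta_0\in(0,1/(\rho+A)]$ with the following property. For every $h\ge0$, every $\eta\le\eta_0$, and every run with $\|g^{(0)}\|_*\le B_0$, each block of length $\Lambda$ satisfies*
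$$\mathcal L(g^{(t+\Lambda)})\le\mathcal L(g^{(t)})-T(m^2-\varepsilon).\tag{12}$$

*Proof.* Otherwise, for every large $\Lambda$ there is a block on some mesh, with $\eta\le\Lambda^{-2}$, that violates (12). Then $T\to0$ as $\Lambda\to\infty$, and Lemma C1 applies uniformly.

Renumber the steps of this block from zero. Let $\bar g$ and $\bar z$ be its initial model and activations. For $\tau\in[0,1]$ and $t=\lfloor\Lambda\tau\rfloor$, let $a_i^\ell(\tau)$ be the multiplier at step $t$, and set
$$u(\tau)=\frac{g^{(t)}-\bar g}T,\qquad\zeta_i^\ell(\tau)=\frac{(z_i^\ell)^{(t)}-\bar z_i^\ell}T,\qquad\varphi_i^\ell(s)=\frac{\bar g_\ell(\bar z_i^{\ell-1}+Ts)-\bar g_\ell(\bar z_i^{\ell-1})}T .$$
Let $\kappa_i^\ell\in\mathcal H_h^L$ equal $k_h(\cdot,\bar z_i^{\ell-1})$ in layer $\ell$ and zero elsewhere. Uniformly in $\tau$,
$$u(\tau)=-\int_0^\tau\Big(\rho\bar g-\sum_{\ell,i}a_i^\ell(\tau')\kappa_i^\ell\Big)d\tau'+o(1),\tag{13}$$
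$$\zeta_i^\ell=\varphi_i^\ell(\zeta_i^{\ell-1})+\langle u,\kappa_i^\ell\rangle+o(1),\qquad\zeta_i^0=0,\tag{14}$$
$$\frac{\mathcal L(g^{(\Lambda)})-\mathcal L(\bar g)}T=\rho\langle\bar g,u(1)\rangle-\sum_ia_i^L(0)\zeta_i^L(1)+o(1).\tag{15}$$
Equation (13) follows from (2) and (3). Equation (14) uses that the profiles of $u$ are $B$-Lipschitz and that activations move by at most $BT$. Equation (15) expands the two quadratic terms of $\mathcal L$.

Pass to a subsequence along which:

- the $a_i^\ell$ converge weak-$*$ in $L^\infty$, and the $a_i^L$ converge uniformly to constants;
- the $\zeta_i^\ell$ converge uniformly, and the $\varphi_i^\ell$ locally uniformly, to Lipschitz functions;
- the measures $|(\varphi_i^\ell)''|$, of mass at most $B$, converge vaguely; and
- the Gram matrix of $\bar g$ and the $\kappa_i^\ell$ converges.

Realize the limiting Gram matrix by vectors in a Euclidean space, and keep the same symbols for all limits. Equation (13), without its error, defines the limiting path $u$. Equation (14) and the right side of (15) pass to the limit, and $m\to|u(1)|$.

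We claim that, for $1\le\ell<L$ and almost every $\tau$,
$$a_i^\ell\,\dot\zeta_i^\ell=a_i^{\ell+1}\frac{d}{d\tau}\varphi_i^{\ell+1}(\zeta_i^\ell).\tag{16}$$
Let $\Sigma$ be the countable set of atoms of the vague limit of $|(\varphi_i^{\ell+1})''|$. On the set of times where $\zeta_i^\ell\in\Sigma$, both differentiated functions take countably many values. Both derivatives vanish almost everywhere on that set.

Now let $s\notin\Sigma$. The limit superior of the oscillation of the prelimit slopes on $(s-r,s+r)$ is at most the limiting measure of $[s-r,s+r]$. This tends to zero with $r$. Since difference quotients converge, $\varphi_i^{\ell+1}$ is differentiable at $s$, and the one-sided prelimit slopes at any points tending to $s$ converge to its derivative.

During the block, the slopes of a profile change by at most $BT$. So, at times where $\zeta_i^\ell\notin\Sigma$, the slopes used in (3) converge pointwise and boundedly to $(\varphi_i^{\ell+1})'(\zeta_i^\ell)$. Multiplying by the weak-$*$ convergent $a_i^{\ell+1}$ gives $a_i^\ell=a_i^{\ell+1}(\varphi_i^{\ell+1})'(\zeta_i^\ell)$ almost everywhere on this set. The ordinary chain rule proves (16).

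Differentiating (14) and telescoping with (16) gives $a_i^L\dot\zeta_i^L=\sum_\ell a_i^\ell\langle\dot u,\kappa_i^\ell\rangle$. The limit of (15) is therefore
$$\int_0^1\Big\langle\rho\bar g-\sum_{\ell,i}a_i^\ell\kappa_i^\ell,\ \dot u\Big\rangle d\tau=-\int_0^1|\dot u|^2\,d\tau\le-|u(1)|^2 .$$
The violation of (12) makes this limit at least $-|u(1)|^2+\varepsilon$, a contradiction. ∎

**Lemma C3 (Estimates near a pinned point).** *Fix $Z^\circ\in\mathcal P$ and $g^\circ=\Gamma(Z^\circ)$. Take $B$ from Lemma C1 with $B_0=1+2\sum_{\ell,i}|\alpha_i^\ell(Z^\circ)|$. There is $\delta>0$ with the following property. Consider a block of any length in a run covered by that lemma, starting at a model $g$ with activations $Z$. Let $Q$ be a window of radius $w$, and suppose*
$$\|g-g^\circ\|,\quad\operatorname{leak}_Q(g),\quad w,\quad h,\quad T\ \le\ \delta .$$
*Call the block far if $\operatorname{dist}(Z_b,Q_b)>BT$ for some $b$, and near otherwise. With $e=\mathcal L(g)-E(Z^\circ)$:*

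*(i) $c\|g-g^\circ\|^2\le e+Cw$;*

*(ii) a far block has $m\ge c$;*

*(iii) a near block has $e\le C(m^2+w+h+T)$.*

*Proof.* Throughout, $\alpha$, $\mu$, and $\sigma^\pm$ are evaluated at $Z^\circ$. Since $g^\circ$ is Lipschitz, $|Z-Z^\circ|\le C\delta$. Fix $r_0$ smaller than a quarter of the least distance among $0$, $\pm A$, and the entries of any one layer of $Z^\circ$.

Let $J_b^-$ and $J_b^+$ be the two components of $(Z_b^\circ-r_0,Z_b^\circ+r_0)\setminus Q_b$. For small $\delta$, each has length at least $r_0/2$. On $J_b^\pm$, the oscillation of $g_{\ell+1}'$ is at most the leakage. By Cauchy–Schwarz, its mean is within $C\delta$ of $\sigma_b^\pm$. Hence
$$g_{\ell+1}'=\sigma_b^\pm+O(\delta)\quad\text{on }J_b^\pm.\tag{17}$$

(i) Put $d_b=\operatorname{dist}(Z_b,Q_b)$ and $X=(\rho/2)\|g-\Gamma(Z)\|^2$. Suppose $Z_b$ lies to the right of $Q_b$. Between them, $g_{\ell+1}$ has slope $\sigma_b^++O(\delta)$, while $\Gamma_{\ell+1}(Z)$ has slope $\sigma_b^-+O(\delta)$. On the left, the roles are reversed. Integrating over these disjoint intervals gives
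$$X\ge\sum_b(\mu_b-C\delta)\,d_b .$$
Since $Z^\circ$ is pinned, there is $\vartheta<1$ such that $|\partial_bE(Z^\circ)|\le\vartheta(\mu_b-C\delta)$ and $\mu_b-C\delta\ge\mu_b/2$ for all $b$ and small $\delta$. Then
$$e\overset{(a)}\ge X+E(Z)-E(Z^\circ)\overset{(b)}\ge X-\sum_b|\partial_bE(Z^\circ)|(d_b+w)\ge(1-\vartheta)X-Cw .$$
Step (a) is strong convexity on the fiber, and step (b) is convexity of $E$. By (2) and smoothness of the coefficients in (4),
$$\|\Gamma(Z)-g^\circ\|^2\le C|Z-Z^\circ|\le C(X+w).$$
Thus $\|g-g^\circ\|^2\le C(X+w)$, which proves (i).

(ii) Let $\bar a$ be the average of the multipliers over the block. By (2), (3), and Lemma C1, the tuple
$$v_\ell=\rho g_\ell-\sum_i\bar a_i^\ell\,k(\cdot,z_i^{\ell-1})\qquad\text{satisfies}\qquad\|v\|\le m+C\sqrt{T+h}.\tag{18}$$
Replacing $g$ and $Z$ by $g^\circ$ and $Z^\circ$ changes $v$ by $O(\sqrt\delta)$. The sections in each layer are linearly independent, so $|\bar a-\rho\alpha|\le C(m+\sqrt\delta)$.

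In a far block, some activation $Z_b$ remains in one of $J_b^\pm$ throughout. Slopes change by at most $BT$ during the block, so (17) gives $\bar a_i^\ell=\bar a_i^{\ell+1}\sigma_b^\pm+O(\delta)$. By (5),
$$|\partial_bE(Z^\circ)\pm\mu_b|\le C(m+\sqrt\delta).$$
The left side is positive because $Z^\circ$ is pinned. Taking $\delta$ small proves (ii).

(iii) Project $v$ orthogonally onto the direction space of the fiber of $Z$ in $\mathcal H^L$. The kernel sections in layers $\ell<L$ project to zero, and $\bar a^L=a^L+O(T)$. The projection is therefore the gradient at $g$ of $\mathcal L$ restricted to the fiber, up to $O(T)$. Strong convexity and (18) give
$$\mathcal L(g)-E(Z)\le C(m^2+T+h).$$
In a near block, $|Z-Z^\circ|\le C(w+T)$. Hence $E(Z)-E(Z^\circ)\le C(w+T)$, which proves (iii). ∎
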